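\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\hxw}{\hat{\xi}_\ell}

\numberwithin{equation}{section}

\title{A Short Proof of Low-Rank Separation\\ for Fourier Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Cand\`es, Demanet and Ying on
  the separation rank of Fourier integral operators in the plane. The
  theorem concerns the kernel that remains after the phase has been
  linearized on a frequency wedge of length about $N$ and aperture
  about $N^{-1/2}$. It asserts that $\log_2(C/\epsilon)$ separated
  terms approximate this kernel to accuracy $\epsilon$, once $N$
  exceeds an explicit threshold.

  As a function of the angle, the residual phase is a harmonic
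  oscillator driven from rest. Freezing the driving force separates the
  variables, and the theorem follows in a few lines, with the original
  hypotheses and threshold and slightly better rank bounds. One further
  lemma gives the two companion theorems for analytic and smooth
  phases. In the analytic case it replaces a power of $1/\epsilon$ by
  $\log^2(1/\epsilon)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the estimate that underlies the fast algorithm of
Cand\`es, Demanet and Ying \cite{CDY07} for Fourier integral operators
\[
  (Lf)(x) = \int_{\R^2} a(x,\xi)\, e^{2\pi i \Phi(x,\xi)} \hat f(\xi)\,\dif\xi .
\]
The phase $\Phi$ is real and positively homogeneous of degree one in
$\xi$. A good example to keep in mind is
$\Phi(x,\xi) = x\cdot\xi + t|\xi|$, which comes from the wave equation.
Our proof compares a general phase with one of this type.

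\subsection{The residual kernel on a wedge}

Fix a unit vector $\hxw$, and let $\omega_\theta$ be its rotation by
the angle $\theta$. Write $\xi = r\omega_\theta$ with $r = |\xi|$ and
$-\pi < \theta \le \pi$, taking $\theta = 0$ at the origin. For
$N \ge 1$ and $\alpha > 0$, consider the wedge
\begin{equation}\label{eq:wedge}
  W_\ell = \{\, \xi :\ r \le N/\sqrt2,\ \ |\theta| \le \alpha/\sqrt N \,\}.
\end{equation}
It contains the wedge of \cite{CDY07}, which is cut out of the square
$[-N/2,N/2]^2$ by the same angular condition. The \emph{residual phase}
is
\[
  \Phi_\ell(x,\xi) = \Phi(x,\xi) - \nabla_\xi\Phi(x,\hxw)\cdot\xi .
\]
The \emph{$\epsilon$-separation rank} $r_\epsilon$ is the least number
of terms in a sum $\sum_n c_n(x) d_n(\xi)$ that differs from
$e^{2\pi i\Phi_\ell(x,\xi)}$ by at most $\epsilon$ throughout
$[0,1]^2 \times W_\ell$. The main result of \cite{CDY07} is the
following.

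\medskip
\noindent{\bf Theorem.} Suppose that $\Phi$ and its first three angular
derivatives are bounded on $|\xi| = 1$, uniformly in $x$. Then there
are constants $C$ and $C'$ such that
\[
  r_\epsilon \le \log_2(C/\epsilon)
  \qquad\text{whenever } 0 < \epsilon \le 1 \text{ and } N \ge C'\epsilon^{-2}.
\]

\medskip
Its precise form, with explicit constants, is
\cite[Theorem 1]{CDY07}. Theorems 2 and 3 of that paper treat values of
$N$ below the threshold, for analytic and smooth phases respectively.
Theorems \ref{teo:main}, \ref{teo:analytic} and \ref{teo:smooth} below
imply the results with the same numbers.

\subsection{Outline of the proof}

On the unit circle, a linear function of $\xi$ is a combination of
$\cos\theta$ and $\sin\theta$, so the operator $\partial_\theta^2 + 1$
annihilates it. Linearizing the phase therefore leaves the function
$h = 2\pi(\partial_\theta^2+1)\Phi(x,\omega_\theta)$ unchanged, and only
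resets the data at $\theta = 0$ to zero. Hence
\[
  2\pi\Phi_\ell(x,\xi) = r\int_0^\theta h(x,s)\sin(\theta-s)\,\dif s .
\]
On a thin wedge $h(x,s)$ is close to $h(x,0)$, which comes out of the
integral. What is left is a function of $x$ times a function of $\xi$,
and the exponential series of such a product is separated term by term.

\subsection{Significance}

The original proof of the main theorem computes the gradient in polar
coordinates, expands the phase, the cosine and the sine in three
Maclaurin series, and regroups the terms and remainders. It then
rescales the variables in order to apply a lemma on the rank of
$e^{ixy}$, which is proved by estimating an infinite tail in two cases.
Here one exact formula replaces the three expansions, and the remainder
in Taylor's formula replaces the lemma. The exact formula also closes a
small gap in the original expansion, described in Section
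\ref{sec:gap}.

We keep the plan of \cite{CDY07}, which is to reduce the phase to a
single product and then truncate the exponential. Some version of the
second step is unavoidable, because for $\Phi = x_1|\xi|$ the residual
phase is exactly one product.

The saving is larger below the threshold. There the original argument
factors the kernel into many exponentials, separates each one, divides
the error among them, and bounds the product of their ranks by
Stirling's formula. All of this is replaced by Lemma \ref{lem:grid},
which also gives stronger bounds.

\subsection{Related work}

Linearization of a homogeneous phase on parabolic sectors goes back to
Fefferman \cite{Fef73} and to Seeger, Sogge and Stein \cite{SSS91}. The
only earlier proof of the theorem above that we know is the one in
\cite{CDY07}.

The closest later work is that of Andersson, de Hoop and Wendt
\cite{AHW12}. On a dyadic parabolic box they retain the second-order
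term of the phase, which in the plane is a multiple of $\xi_2^2/\xi_1$,
and separate its exponential with prolate spheroidal wave functions.
Their rank is of order $k/\log k$ at frequency $2^k$. Our variables
$r(1-\cos\theta)$ and $r\theta^2$ are polar relatives of theirs.

The butterfly algorithms of Cand\`es, Demanet and Ying \cite{CDY09} and
of Li, Yang and Ying \cite{LYY15} rest on $O(\log^4(1/\epsilon))$ rank
bounds for a different residual kernel, attached to a pair of boxes.
Those proofs count the monomials in an expansion instead of multiplying
ranks, and Lemma \ref{lem:grid} borrows this idea.

Our tools are classical. The integral formula is variation of
constants. In geometric terms it recovers a plane curve from its radius
of curvature as a function of the normal direction, a description used
for example in \cite{HW86}. Taylor's remainder for $e^{it}$ with $t$
real is a standard source of rank bounds; Azimifard \cite{Azi26}
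recently applied it to phases that are finite sums of products.

\subsection{Contents}

Sections \ref{sec:background} and \ref{sec:largeN} contain the whole
proof of the main theorem. Section \ref{sec:smalleps} proves the two
companion theorems, and Section \ref{sec:disc} comments on the
constants.

\section{Rank Estimates}

\subsection{Background}
\label{sec:background}

We assume that $\Phi$ is at least $C^3$ in $\xi \ne 0$. No regularity
in $x$ is needed, and the factors we construct are measurable in $x$
whenever $\Phi$ is. Suppressing $x$ from the notation, put
\[
  \phi(\theta) = 2\pi\Phi(x,\omega_\theta), \qquad
  \psi(\theta) = 2\pi\Phi_\ell(x,\omega_\theta), \qquad
  h = \phi'' + \phi .
\]
By homogeneity, $2\pi\Phi_\ell(x,\xi) = r\psi(\theta)$.

\begin{lemma}\label{lem:osc}
  We have $\displaystyle \psi(\theta) = \int_0^\theta h(s)\sin(\theta-s)\,\dif s$.
\end{lemma}

\begin{proof}
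  The integral is the unique solution of $y''+y = h$ with
  $y(0) = y'(0) = 0$. The function $\psi$ solves this equation because
  $\phi-\psi$ is a combination of $\cos\theta$ and $\sin\theta$. It has
  zero initial data because $\Phi_\ell(x,\hxw) = 0$ by Euler's relation,
  and $\nabla_\xi\Phi_\ell(x,\hxw) = 0$ by definition.
\end{proof}

We also use Taylor's formula for $e^{it}$, all of whose derivatives
have modulus one. For real $t$ and integers $q \ge 1$,
\begin{equation}\label{eq:taylor}
  \Big| e^{it} - \sum_{n<q} \frac{(it)^n}{n!} \Big|
  \le \frac{|t|^q}{q!} \le \Big(\frac{e|t|}{q}\Big)^q ,
\end{equation}
where the second inequality is $q^q/q! \le e^q$.

\subsection{Large $N$ asymptotics}
\label{sec:largeN}

Following \cite{CDY07}, set
\[
  C_k = \sup_{x,\theta}|\phi^{(k)}(\theta)|, \qquad
  D_2 = C_0+C_2, \qquad D_3 = C_1+C_3,
\]
and assume that $D_2$ and $D_3$ are finite. Thus $|h| \le D_2$ and
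$|h'| \le D_3$.

\begin{theorem}\label{teo:main}
  Let $0 < \epsilon \le 1$ and
  $N \ge \frac{\alpha^6 D_3^2}{18\epsilon^2}$, and put
  $A = \frac{\alpha^2 D_2}{2\sqrt2}$. Then
  \begin{equation}\label{eq:main1}
    r_\epsilon \le 1 + \max\{\, 2eA,\ \log_2(2/\epsilon) \,\}.
  \end{equation}
  If $0 < A < 1$, then also
  \begin{equation}\label{eq:main2}
    r_\epsilon \le 1 + \frac{\log(2/\epsilon)}{\log(1/A)} .
  \end{equation}
\end{theorem}

\begin{proof}
  Let $c(x) = h(0)$ and
  $u(\xi) = r\int_0^\theta \sin(\theta-s)\,\dif s = r(1-\cos\theta)$.
  On $W_\ell$ we have $|cu| \le D_2\, r\theta^2/2 \le A$. Since
  $|h(s)-c| \le D_3|s|$, Lemma \ref{lem:osc} gives
  \[
    |2\pi\Phi_\ell - cu|
    \le r\int_0^{|\theta|} D_3\, s\,(|\theta|-s)\,\dif s
    = \frac{D_3\, r|\theta|^3}{6}
    \le \frac{\alpha^3 D_3}{6\sqrt{2N}} \le \frac{\epsilon}{2}.
  \]
  As $t \mapsto e^{it}$ is $1$-Lipschitz, \eqref{eq:taylor} yields the
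  $q$-term separated approximation
  \[
    \Big| e^{2\pi i\Phi_\ell(x,\xi)} - \sum_{n<q} \frac{i^n}{n!}\, c(x)^n u(\xi)^n \Big|
    \le \frac{\epsilon}{2} + \frac{A^q}{q!}.
  \]
  The last term is at most $2^{-q}$ when $q \ge 2eA$, so
  $q = \lceil \max\{2eA, \log_2(2/\epsilon)\} \rceil$ proves
  \eqref{eq:main1}. It is also at most $A^q$, so
  $q = \lceil \log(2/\epsilon)/\log(1/A) \rceil$ proves
  \eqref{eq:main2}.
\end{proof}

For comparison, \cite[Theorem 1]{CDY07} has the same hypotheses and the
same threshold. Its first bound is \eqref{eq:main1} with $4/\epsilon$
in place of $2/\epsilon$; note that
$2eA = \frac{e\sqrt2}{2}\alpha^2 D_2$. Its second bound is
$1 + \log(4/\epsilon)/\log\frac{1}{eA}$, under an admissibility
condition equivalent to $eA \le 1/2$. Both follow from Theorem
\ref{teo:main}. So does the statement in the introduction, with
$C = 4^{1+eA}$.

\subsection{Small $\epsilon$ asymptotics}
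\label{sec:smalleps}

Below the threshold we need more smoothness. The proof of Lemma
\ref{lem:osc} shows that
$\psi = \phi - \phi(0)\cos\theta - \phi'(0)\sin\theta$, whence
\begin{equation}\label{eq:psik}
  |\psi^{(k)}| \le C_k + C_0 + C_1 .
\end{equation}
Given an integer $m \ge 1$ and a number $\rho > 0$, define
\[
  \|f\| = \sum_{j=0}^m \frac{\rho^j}{j!}\, \sup_{\theta\in\R} |f^{(j)}(\theta)| .
\]
Leibniz's rule gives $\|f_1 f_2\| \le \|f_1\|\,\|f_2\|$. Throughout this
section $0 < \epsilon \le 1$ and $\Lambda = 2 + \log(1/\epsilon)$.

\begin{lemma}\label{lem:grid}
  Let $\Phi$ be $C^{m+2}$ in $\xi \ne 0$, and suppose that
  $\frac{\alpha^2}{2\sqrt2}\|\psi''\| \le b$ for all $x$. If
  \begin{equation}\label{eq:cond}
    e^b \Big(\frac{\alpha}{\rho\sqrt N}\Big)^m \le \frac{\epsilon}{2},
  \end{equation}
  then $r_\epsilon \le (eb+3)\, m\, \Lambda/\log\Lambda$.
\end{lemma}

\begin{proof}
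  Because $\psi(0) = \psi'(0) = 0$, we have exactly
  $2\pi\Phi_\ell = v\, g(\theta)$, where
  \[
    v = r\theta^2 \le \frac{\alpha^2}{\sqrt2}, \qquad
    g(\theta) = \int_0^1 (1-t)\,\psi''(t\theta)\,\dif t .
  \]
  Differentiation under the integral gives $\|g\| \le \|\psi''\|/2$, so
  $v\|g\| \le b$. Let $P_n$ be the Taylor polynomial of $g^n$ at $0$ of
  degree less than $m$. Then
  \[
    |g^n - P_n| \le \frac{|\theta|^m}{m!}\sup|(g^n)^{(m)}|
    \le \Big(\frac{|\theta|}{\rho}\Big)^m \|g\|^n .
  \]
  Multiply by $v^n/n!$, sum over $n<q$, and use \eqref{eq:taylor}:
  \[
    \Big| e^{2\pi i\Phi_\ell} - \sum_{n<q} \frac{(iv)^n}{n!} P_n(\theta) \Big|
    \le \Big(\frac{eb}{q}\Big)^q + e^b\Big(\frac{\alpha}{\rho\sqrt N}\Big)^m .
  \]
  The sum is a combination of the $qm$ functions $v^n\theta^j$ of $\xi$,
  with $n<q$ and $j<m$, and its coefficients depend only on $x$. Take
  $q = \lceil \max\{ eb\sqrt\Lambda,\ 2\Lambda/\log\Lambda \} \rceil$.
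  Then $(eb/q)^q \le \Lambda^{-q/2} \le e^{-\Lambda} \le \epsilon/2$.
  Finally $q \le (eb+3)\Lambda/\log\Lambda$, since
  $1 \le \sqrt\Lambda \le \Lambda/\log\Lambda$.
\end{proof}

As in \cite{CDY07}, call $\Phi$ \emph{$(Q,R)$-analytic} if
$C_k \le Q\,k!\,R^{-k}$ for all $k \ge 0$.

\begin{theorem}\label{teo:analytic}
  Let $\Phi$ be $(Q,R)$-analytic, and suppose that
  $\kappa = R\sqrt N/\alpha \ge 2$. Then
  \[
    r_\epsilon \le K\, \frac{\Lambda}{\log\Lambda}
    \Big( 1 + \frac{\Lambda}{\log\kappa} \Big),
  \]
  where $K$ depends only on $\alpha$, $Q$ and $R$.
\end{theorem}

\begin{proof}
  Take $\rho = R/\sqrt2$. By \eqref{eq:psik}, for every $m$,
  \[
    \|\psi''\| \le \frac{Q}{R^2}\sum_{j\ge0}(j+1)(j+2)\,2^{-j/2}
    + Q\Big(1+\frac1R\Big)e^R < \infty .
  \]
  So $b$ can be chosen to depend only on $\alpha$, $Q$ and $R$. Since
  $\alpha/(\rho\sqrt N) = \sqrt2/\kappa \le \kappa^{-1/2}$, condition
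  \eqref{eq:cond} holds with $m = \lceil 2(b+\Lambda)/\log\kappa \rceil$.
  Apply Lemma \ref{lem:grid}.
\end{proof}

In particular $r_\epsilon = O(\Lambda^2) = O(\epsilon^{-p})$ for every
$p > 0$, uniformly in $N$. In \cite[Theorem 2]{CDY07} the bound
$O(\epsilon^{-p})$ is obtained for $p > 2/\log_2\kappa$, assuming
$\kappa > 2$ and also $\alpha^2 < R^2/(\sqrt2\,Q)$. The smoothness
hypothesis there is placed on $\Phi_\ell$. This case is covered too,
here and in the next theorem, because $\Phi_\ell$ is its own residual
phase.

\begin{theorem}\label{teo:smooth}
  Let $p > 0$ and $m = \lceil 2p \rceil$. Suppose that $\Phi$ is
  $C^{m+2}$ in $\xi \ne 0$, with $C_0,\dots,C_{m+2}$ finite. Then there
  are constants $K$ and $K'$, independent of $N$ and $\epsilon$, such
  that
  \[
    r_\epsilon \le K'\,\Lambda/\log\Lambda
    \qquad\text{whenever } \epsilon \ge K N^{-p}.
  \]
\end{theorem}

\begin{proof}
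  Take $\rho = 1$. By \eqref{eq:psik}, $b$ can be chosen independently
  of $N$ and $\epsilon$. With $K = 2e^b\alpha^m$, condition
  \eqref{eq:cond} holds and Lemma \ref{lem:grid} applies.
\end{proof}

At $\epsilon = KN^{-p}$ the rank is therefore $O(\log N/\log\log N)$,
where \cite[Theorem 3]{CDY07} gives $O(\log N)$ for $C^\infty$ phases.
(Uniformity in $x$ is implicit there. If $KN^{-p} > 1$, the empty sum is
already accurate enough.)

\section{Discussion}
\label{sec:disc}

\subsection{About the quadratic approximation}
\label{sec:gap}

The proof of \cite[Theorem 1]{CDY07} uses $r\theta^2/2$ where we use
$r(1-\cos\theta)$, and the difference matters for the stated threshold.
Equation (2.5) in the arXiv version of that paper leaves out the
fourth-order remainder of the cosine. For $\Phi = |\xi|$ it would read
$r(1-\cos\theta) = r\theta^2/2$. The missing term is $O(1/N)$, so it
does not affect the qualitative statement. However, it is not controlled
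by $D_3$, which vanishes in this example. No such term arises from Lemma
\ref{lem:osc}, and Theorem \ref{teo:main} shows that the threshold is
correct as stated.

\subsection{Wavefronts and osculating circles}

The curve $\theta \mapsto \nabla_\xi\Phi(x,\omega_\theta)$ is the
wavefront attached to the point $x$, and $h/2\pi$ is its signed radius
of curvature. Freezing $h$ replaces the wavefront by its osculating
circle.

The proof of Theorem \ref{teo:main} uses $D_2$ and $D_3$ only as bounds
for $|h(0)|$ and $|h'|$. They may therefore be replaced by
$\sup_x|h(0)|$ and $\sup_{x,\theta}|h'|$, to which terms linear in $\xi$
contribute nothing. For example, if
$\Phi(x,\xi) = x\cdot\xi + t(x)|\xi|$ with $t$ bounded, then $h' = 0$,
and the theorem holds for every $N$ and every $\epsilon$. This includes
the wave equation with constant speed, and the phase for integration
along circles that is tested numerically in \cite[Section 4]{CDY07}.

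\end{document}
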